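\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\gE}{\gamma_{\rm eq}}
\newcommand{\gW}{\gamma_{\rm wt}}

\title{Optimal convergence exponents for the information processing capacity\\ of smooth reservoirs with finite input alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information processing capacity (IPC) of a reservoir refers to an infinitely long i.i.d.\ input, and its usual estimate from $T$ steps fluctuates by $T^{-1/2}$.
We determine how far this exponent can be raised by choosing the input without knowing the reservoir.
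We treat finite input alphabets and finite-dimensional $C^r$ reservoirs that contract on average.
In the simplest case of $q$ equally likely letters and contraction rate $\lambda$, put $\alpha=r\log(1/\lambda)/\log q$.
A single random input sequence gives the ordinary training IPC every root-mean-square exponent below $\min(1,1/2+\alpha)$, whatever the number of nodes.
If the time steps may carry nonnegative weights, every exponent below $1/2+\alpha$ is attained.
Over reservoirs with $C^r$ features and arbitrary derivative bounds, both exponents are optimal for these estimators, even for one node.
The second is optimal among all estimators if the number of nodes is unrestricted.
For continuous uniform input and finite $r$, no choice of input and weights raises the worst-case exponent above $1/2$.
\end{abstract}

\section{Introduction}
In reservoir computing (RC), a fixed dynamical system is driven by an input, and only a linear readout is trained.
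The information processing capacity (IPC) measures how well the readout can reproduce a given function of the input history~\cite{dambre,kubota}.
It is defined by an infinite-time limit, which has to be inferred from a finite experiment.

Saito~\cite{saito} derived the asymptotic mean and variance of the IPC for data length $T$, and removed the bias of order $1/T$ by fitting the results of repeated runs.
The variance is also of order $1/T$, unless its leading coefficient vanishes.
Hence the error that remains after the correction decreases only as the inverse square root of the total number of steps.
Ramachandran and Massar~\cite{massar} used Richardson extrapolation for systems without memory, and observed empirically that Sobol inputs reduce the error.
Benavoli et al.~\cite{benavoli} reduced the cost of summing the IPC over many targets.
These studies leave open how accurately $T$ steps can determine the IPC of a system with memory.

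Choosing the input for this purpose is a form of Markov chain quasi-Monte Carlo.
Its consistency was proved in Ref.~\cite{cdo}, and driving sequences with nearly the Monte Carlo rate exist under general conditions~\cite{drz,dr}.
Rates close to $1/T$ are known under additional assumptions~\cite{dr,chen,liu}.
For example, the bound of Liu~\cite{liu} for the Langevin algorithm assumes bounded Hardy--Krause variation and contains a term that does not decay with $T$.
The closest result to ours is that of Dereich and M\"uller-Gronbach~\cite{dereich}, who extended the optimal quadrature rates of Bakhvalov~\cite{bakhvalov} to self-similar measures.
Their exponent is of the same form as our weighted exponent, but their rules are built from known affine contractions.

In RC the maps are nonlinear and, for a physical device, unknown.
Balancing all input words up to a given length requires no such knowledge, but it exploits only the first derivative.
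To exploit higher derivatives, a quadrature rule normally has to know where the states lie.
In this paper, we show that this knowledge is unnecessary for finite input alphabets.
Finite-dimensional $C^r$ reservoirs with common bounds admit a common expansion whose coefficients decay almost as the $r$-th power of the Lipschitz constants.
For reservoirs that contract on average, the expansion yields the optimal exponents of the ordinary and the weighted training IPC.
Both exceed $1/2$, and neither depends on the number of nodes.
Individual letters may expand the state, and analyticity is not assumed.

Section 2 fixes the setting.
Section 3 states the theorems and proves the upper bounds.
Section 4 proves the lower bounds and treats continuous inputs.
Section 5 is a summary, and the Appendix proves two sampling lemmas.

\section{Review of RC and the IPC}
The input takes values in an alphabet $\A$ of $q\geq2$ letters, with reference probabilities $p_a>0$.
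The hidden nodes obey
\begin{align}
 x_t=f_{u_t}(x_{t-1}),\qquad f_a\colon X\to X,\qquad X=[-1,1]^d .
\end{align}
The initial state $x_0$ is arbitrary, and $u_t$ is a fixed letter for $t\leq0$.
We assume that there are numbers $\lambda_a>0$ such that, in the Euclidean norm,
\begin{align}
 |f_a(x)-f_a(x')|\leq\lambda_a|x-x'|,\qquad \sum_a p_a\log\lambda_a<0 .
 \label{eq:contract}
\end{align}
For i.i.d.\ input with law $p$, there is then a unique stationary solution~\cite{diaconis}.
We denote its expectation by $\av{\cdot}_\infty$.

Fix positive integers $r$ and $B$.
A \emph{signal} is a quantity $g_t=g(x_t,u_t,\ldots,u_{t-B})$, where $g$ has $C^r$ norm at most $B$ as a function of $x$.
The readout uses a vector $h_t$ of at most $B$ signals, called features, and the target $\hat y_t$ is also a signal.
This includes the usual choice $h_t=(x_t,1)$ with any target that depends on finitely many inputs.

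A \emph{design} is a random choice of inputs $u_1,\ldots,u_T$ and of weights $\pi_t\geq0$ with sum $1$, made independently of the reservoir.
We write $\av{g}_T=\sum_t\pi_tg_t$, and use $\E$ and $\V$ for the mean and variance over the design.
The training IPC and the true IPC are
\begin{align}
 C_T=1-\frac{\min_\omega\av{(\hat y-\omega^\top h)^2}_T}{\av{\hat y^2}_T},\qquad
 C_0=1-\frac{\min_\omega\av{(\hat y-\omega^\top h)^2}_\infty}{\av{\hat y^2}_\infty}.
\end{align}
We put $C_T=1$ if its denominator vanishes.
The \emph{ordinary} training IPC has $\pi_t=1/T$.
Note that $C_0$ always refers to i.i.d.\ input, whichever design is used to measure it.

Let ${\cal R}={\cal R}(d,r,\lambda,B)$ be the class of systems $(f,x_0,h,\hat y)$ that satisfy Eq.~(\ref{eq:contract}) and
\begin{align}
 \|f_a\|_{C^r}\leq B,\qquad \av{hh^\top}_\infty\succeq B^{-1}I,\qquad \av{\hat y^2}_\infty\geq B^{-1}.
\end{align}
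Below, $c$ denotes positive constants that may change from line to line and may depend on the class and on fixed auxiliary parameters.

The quantity $|\av{hh^\top}^{-1/2}\av{h\hat y}|/\av{\hat y^2}^{1/2}$ is the square root of the IPC.
It is a Lipschitz function of the moments in a fixed neighborhood of their true values, and the IPC always lies in $[0,1]$.
Therefore,
\begin{align}
 |C_T-C_0|\leq2\bigl|\sqrt{C_T}-\sqrt{C_0}\bigr|\leq c\sum_g|\av{g}_T-\av{g}_\infty|,
 \label{eq:moments}
\end{align}
where $g$ runs over the entries of $hh^\top$, $h\hat y$, and $\hat y^2$.
These are signals for a larger $B$, so upper bounds need only be proved for averages of signals.

For a word $w=(a_1,\ldots,a_m)$, with the latest letter first, put $f_w=f_{a_1}\circ\cdots\circ f_{a_m}$, $p_w=\prod_ip_{a_i}$, and $\lambda_w=\prod_i\lambda_{a_i}$.
For a function on $\A^m$, write $p(F)=\sum_wp_wF(w)$.
For $m>B$, the \emph{truncation} of a signal is $F(w)=g(f_w(0),a_1,\ldots,a_{B+1})$.
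By Eq.~(\ref{eq:contract}), $\vartheta=\sum_ap_a\lambda_a^{2\rho_0}<1$ for some $\rho_0\in(0,1]$.
With $W_t=(u_t,\ldots,u_{t-m+1})$ for $t\geq m$ and $\Delta(w)=\min(1,\lambda_w)$, we have
\begin{align}
 |g_t-F(W_t)|\leq c\Delta(W_t),\qquad |\av{g}_\infty-p(F)|\leq c\,p(\Delta),\qquad p(\Delta^2)\leq\vartheta^m .
 \label{eq:trunc}
\end{align}

\section{Evaluation of the IPC by designed inputs}
\subsection{Convergence exponents}
We define
\begin{align}
 \gE&=\sup\Bigl\{\gamma\in[0,1]:\ \sum_a\bigl(p_a^{1-\gamma}\lambda_a^\rho\bigr)^2<1\ \text{ for some }\rho\in[0,r]\Bigr\},
 \label{eq:gE}\\
 \gW&=\sup\Bigl\{\gamma\geq0:\ \sum_a\bigl(p_a\lambda_a^\rho\bigr)^{2/(2\gamma+1)}<1\ \text{ for some }\rho\in[0,r]\Bigr\}.
 \label{eq:gW}
\end{align}
Each inequality remains true when $\gamma$ is decreased.
By Eq.~(\ref{eq:contract}), both hold at $\gamma=1/2$ for small $\rho>0$, so both exponents exceed $1/2$.
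If $p_a=1/q$ and $\lambda_a=\lambda<1$, then
\begin{align}
 \gW=\frac12+\frac{r\log(1/\lambda)}{\log q},\qquad \gE=\min(1,\gW).
 \label{eq:uniform}
\end{align}

\begin{theorem}\label{th:eq}
There is a random input sequence $(u_t)_{t\geq1}$, whose law depends only on $p$, such that for every class ${\cal R}(d,r,\lambda,B)$ and every $\gamma<\gE$, the ordinary training IPC satisfies
\begin{align}
 \sup_{\cal R}\E(C_T-C_0)^2\leq4\sup_{\cal R}\E\bigl(\sqrt{C_T}-\sqrt{C_0}\bigr)^2=O(T^{-2\gamma}).
 \label{eq:upper}
\end{align}
\end{theorem}

\begin{theorem}\label{th:wt}
For every class ${\cal R}(d,r,\lambda,B)$ and every $\gamma<\gW$, there are designs of each length $T$, depending only on the class and on $\gamma$, for which Eq.~(\ref{eq:upper}) holds.
\end{theorem}

\begin{theorem}\label{th:lower}
Fix $p$, $r$, and $\lambda$ with $\sum_ap_a\log\lambda_a<0$.
\begin{enumerate}
\item[(a)] For every $d\geq1$ and $\gamma>\gW$, there is $B$ such that, for all large $T$, every design has $\sup_{\cal R}\E(C_T-C_0)^2\geq T^{-2\gamma}$.
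\item[(b)] The same holds for $\gamma>\gE$ and designs with equal weights. If $\gE=1$, it holds for infinitely many $T$.
\item[(c)] For every $\gamma>\gW$, there are $d$ and $B$ such that, for all large $T$, every estimator of $C_0$ from $T$ steps has worst-case mean squared error at least $T^{-2\gamma}$ on ${\cal R}$. The estimator may be randomized, may observe $x_t$, $h_t$, and $\hat y_t$, and may choose each input from the earlier observations.
\end{enumerate}
\end{theorem}

\subsection{A common expansion of smooth reservoirs}
Divide the positions $1,\ldots,m$ into $j=m/\ell$ consecutive blocks of length $\ell$.
A \emph{pattern} $v$ consists of a set $S$ of blocks and a choice of letters in these blocks.
Let $[v]\subset\A^m$ be the set of words that agree with $v$ on $S$.
Let $p_v$ and $\lambda_v$ be the products of $p_a$ and of $\lambda_a$ over the letters of $v$.

\begin{lemma}\label{lem:expansion}
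Fix a class, a noninteger $\rho\in(0,r)$, and $\epsilon>0$.
There are $\ell$ and $c$ such that the following holds for every multiple $m>B$ of $\ell$, with $M=ce^{\epsilon m}$.
There are at most $M$ sets $S$.
For each pattern $v$, there is a space $V_v$ of functions supported on $[v]$, of dimension at most $M$, such that the truncation of every signal of every reservoir in the class has an expansion
\begin{align}
 F=\sum_vF_v,\qquad F_v\in V_v,\qquad \max_w|F_v(w)|\leq M\lambda_v^\rho .
\end{align}
The spaces $V_v$ do not depend on the reservoir or on the signal.
\end{lemma}

The proof combines two classical ideas.
Composition with a contraction acts on $C^\rho$ as a finite-rank operator plus a small remainder, as in the theory of transfer operators~\cite{ruelle}.
Words in finitely many generic matrices span a space of only polynomial growth~\cite{procesi}.

\begin{proof}
\emph{Splitting one block.}
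Let $k=\lfloor\rho\rfloor$.
For $t=0,\ldots,k$, put $|g|_t=\sup_X\|D^tg\|$, and let $|g|_\rho$ be the $(\rho-k)$-H\"older constant of $D^kg$.
For $w\in\A^\ell$, put $K_wg=g\circ f_w$.
The map $f_w$ is $\lambda_w$-Lipschitz, and its derivatives up to order $r\geq k+1$ are bounded by a constant depending on $\ell$ and the class.
The chain rule gives
\begin{align}
 |K_wg|_t\leq\lambda_w^t|g|_t+c_\ell\max_{t'<t}|g|_{t'},\qquad t,t'\in\{0,\ldots,k,\rho\}.
 \label{eq:chain}
\end{align}
We equip $C^\rho(X)$ with the norm $\|g\|=\max_t\eta^t|g|_t$.
If $\eta=\eta(\ell)\in(0,1]$ is small enough, Eq.~(\ref{eq:chain}) yields
\begin{align}
 \|K_w\|\leq2\max(1,\lambda_w^\rho),\qquad \|K_wg\|\leq\lambda_w^\rho\|g\|+c_\ell\|g\|_{C^k}.
 \label{eq:LY}
\end{align}

Let $\Pi_n$ extend a function on $X$ to a periodic function, convolve it with the $n$-th Fej\'er kernel, and restrict it to $X$.
We use a fixed linear extension that is bounded on each $C^t$, $t\leq r$, obtained by higher-order reflection and a cutoff.
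Then $\Pi_n$ has finite rank, and $\|\Pi_n\|\leq c_*$ independently of $n$ and $\eta$.
For fixed $n$, it maps $C^\rho$ boundedly into $C^r$.
As $n\to\infty$, the operator $1-\Pi_n$ tends to zero in norm from $C^\rho$ to $C^k$ and from $C^r$ to $C^\rho$.
Now write
\begin{align}
 (1-\Pi_{n'})K_w=(1-\Pi_{n'})K_w(1-\Pi_n)+(1-\Pi_{n'})K_w\Pi_n .
\end{align}
By Eq.~(\ref{eq:LY}), the first term has norm at most $(1+c_*)^2\lambda_w^\rho+o(1)$ as $n\to\infty$, uniformly in $n'$.
For fixed $n$, the second tends to zero as $n'\to\infty$.
Both limits are uniform over the class.
We fix $n$ and then $n'$ large, and put $\Pi=\Pi_{n'}$.

Define $P_w=\Pi K_w$ if $\lambda_w\leq1$ and $P_w=0$ otherwise, and let $R_w=K_w-P_w$.
Then
\begin{align}
 \|P_w\|\leq c_1,\qquad \|R_w\|\leq c_1\lambda_w^\rho,\qquad c_1=4(1+c_*)^2 .
 \label{eq:split}
\end{align}
Every $P_w$ takes values in the range $Y$ of $\Pi$, a finite-dimensional space that does not depend on the reservoir.
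Since $c_1$ is independent of $\ell$, we can choose $\ell$ so that $c_1^{1/\ell}\leq e^\epsilon$.

\emph{Expanding the product.}
Suppose first that $g$ depends only on the state.
For a word with blocks $w_1,\ldots,w_j$, we have $F(w)=(K_{w_j}\cdots K_{w_1}g)(0)$.
Substitute $K=P+R$ and expand.
Let $F_v$ be the term with $R$ in exactly the blocks of $S$, multiplied by $\one_{[v]}$.
There are $2^j\leq e^{\epsilon m}$ sets $S$, and Eq.~(\ref{eq:split}) gives $|F_v|\leq c_1^j\lambda_v^\rho\|g\|\leq ce^{\epsilon m}\lambda_v^\rho$.

\emph{Counting dimensions.}
Fix $v$.
If $S$ contains every block, $F_v$ is a multiple of $\one_{[v]}$.
Otherwise, let $b_1,\ldots,b_i$ be the words in the blocks outside $S$.
These blocks cut $v$ into possibly empty segments $z_0,\ldots,z_i$, which are determined by $v$.
Write $R_z$ for the product of the operators $R$ along a segment.
On $[v]$,
\begin{align}
 F_v=\bigl(R_{z_i}\,(P_{b_i}R_{z_{i-1}})\cdots(P_{b_2}R_{z_1})\,(P_{b_1}R_{z_0}g)\bigr)(0).
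 \label{eq:product}
\end{align}
To each distinct segment $z$, attach the linear form $y\mapsto(R_zy)(0)$ on $Y$ and, for every $b\in\A^\ell$, the matrix of $P_bR_z$ on $Y$ and the vector $P_bR_zg\in Y$.
In a fixed basis, these have $J$ entries in total, where $J$ does not depend on $m$.
At most $q^{\ell(J+1)}$ distinct segments have $J$ or fewer blocks, and at most $j/J$ segments are longer.
Thus the total number of entries is at most $j+c_\ell$.

By Eq.~(\ref{eq:product}), $F_v(w)$ is a polynomial of degree at most $j+1$ in these entries.
Its coefficients depend on $w$ but not on the reservoir or on $g$.
Let $V_v$ be spanned by these coefficients, regarded as functions of $w\in[v]$.
Counting monomials gives $\dim V_v\leq2^{2j+1+c_\ell}\leq ce^{\epsilon m}$.

For a general signal, apply this argument to each value of the latest $B+1$ letters and multiply by its indicator.
The dimensions increase by at most the factor $q^{B+1}$.
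\end{proof}

We use the lemma as follows.
Given $\gamma',\delta>0$ and $N\geq2$, let $m$ be the least multiple of $\ell$ with $m>B$ and $\vartheta^{m/2}\leq N^{-\gamma'}$.
Then $m=2\gamma'\log N/\log(1/\vartheta)+O(1)$, so a small choice of $\epsilon$ gives
\begin{align}
 m=O(\log N),\qquad M=O(N^\delta),\qquad p(\Delta^2)^{1/2}\leq N^{-\gamma'} .
 \label{eq:scales}
\end{align}

\subsection{The ordinary training IPC}
The following lemma, proved in the Appendix, balances prescribed functions along overlapping windows without much increasing the variance of other functions.

\begin{lemma}\label{lem:windows}
Let $\psi_1,\ldots,\psi_N$ map $\A^m$ into the unit ball of a Euclidean space.
There is a random word of length $N+m-1$ whose windows $W_1,\ldots,W_N$ of length $m$ each have the i.i.d.\ law, and for which
\begin{align}
 \V\Bigl[\sum_{t=1}^N\bigl(\beta^\top\psi_t(W_t)+\phi_t(W_t)\bigr)\Bigr]\leq c_0m^2\Bigl(|\beta|^2+\sum_{t=1}^Np(\phi_t^2)\Bigr)
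\end{align}
for all vectors $\beta$ and functions $\phi_t$.
Here $c_0$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:eq}]
First, fix a class and $\gamma'$ with $\max(\gamma,1/2)<\gamma'<\gE$.
Choose a noninteger $\rho\in(0,r)$ with $\sum_ap_a^{2-2\gamma'}\lambda_a^{2\rho}<1$, and $\delta>0$ with $3\delta<\gamma'-\gamma$.
Let $N=2^k$ and use Lemma~\ref{lem:expansion} with Eq.~(\ref{eq:scales}).

Call $v$ frequent if $p_v\geq1/N$.
For each frequent $v$, take an Auerbach basis of $V_v$ in the maximum norm.
Its elements are bounded by $1$, and the coefficients of a function are bounded by its norm.
Let $\psi(w)$ list the values at $w$ of all these basis functions, divided by $M$.
A word agrees with at most $M$ patterns, so $|\psi|\leq1$.
Separating the frequent patterns from the others, we obtain $F=\beta^\top\psi+\phi$ with
\begin{align}
 |\beta|^2\leq M^5\sum_{p_v\geq1/N}\lambda_v^{2\rho},\qquad p(\phi^2)\leq M^3\sum_{p_v<1/N}p_v\lambda_v^{2\rho}.
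\end{align}
We have $\min(1,Np_v)\leq(Np_v)^{2-2\gamma'}$, and for each $S$ the sum of $p_v^{2-2\gamma'}\lambda_v^{2\rho}$ is at most $1$.
Hence,
\begin{align}
 |\beta|^2+Np(\phi^2)\leq M^6N^{2-2\gamma'} .
 \label{eq:cost}
\end{align}

Next, we treat all partial sums at once.
Take one copy of the Euclidean space for each dyadic interval of $\{1,\ldots,N\}$.
Let $\psi_t$ equal $\psi/\sqrt{k+1}$ in the copies whose interval contains $t$, and zero in the others.
An initial interval $\{1,\ldots,n\}$ is a disjoint union of at most $k+1$ dyadic intervals.
Hence there is $\tilde\beta$ with $|\tilde\beta|\leq(k+1)|\beta|$ and $\tilde\beta^\top\psi_t=\one_{t\leq n}\,\beta^\top\psi$.
We pair it with $\phi_t=\one_{t\leq n}\,\phi$.

Finally, we treat all classes at once.
The conditions on the parameters are strict inequalities, so we may round the $\lambda_a$ upward and take $(d,r,\lambda,B,\rho,\gamma',\delta)$ rational.
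Enumerate these tuples by $i=1,2,\ldots$.
At stage $k$, retain those $i\leq k$ whose window length $m$ is at most $k^2$, and form the direct sum of their maps $2^{-i}\psi_t$.
Apply Lemma~\ref{lem:windows} with $N=2^k$ and window length $k^2$.
The input sequence is the concatenation of the resulting words for $k=1,2,\ldots$.
Its law depends only on $p$.

Each tuple is retained at all sufficiently late stages.
The first $k^2-1$ steps of stage $k$ contribute $O(k^2)$ to $\sum_t(g_t-\av{g}_\infty)$.
By Lemma~\ref{lem:windows} and Eqs.~(\ref{eq:trunc}), (\ref{eq:scales}), and (\ref{eq:cost}), any initial part of the remaining steps contributes a term with root mean square $O(k^3\,2^{k(1-\gamma'+3\delta)})$.
Summing over $k\leq\log_2T+1$ gives $O(T^{1-\gamma})$.
Divide by $T$ and use Eq.~(\ref{eq:moments}).
\end{proof}

\subsection{The weighted training IPC}
Weights allow us to integrate a finite-dimensional space exactly.
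The next lemma is also proved in the Appendix.

\begin{lemma}\label{lem:weights}
Let $V$ be a space of functions on $\A^m$, of dimension at most $n$, that contains $1$ and a positive function $Q$.
There is a random probability vector $\pi$ with at most $3n$ atoms such that $\pi(F)=p(F)$ for $F\in V$, and
\begin{align}
 \E\bigl(\pi(\phi)-p(\phi)\bigr)^2\leq\frac{2p(Q)^2}{n}\qquad\text{whenever }|\phi|\leq Q .
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:wt}]
Take $\max(\gamma,1/2)<\gamma'<\gW$ and put $s=2/(2\gamma'+1)<1$.
Choose a noninteger $\rho\in(0,r)$ with $\sum_a(p_a\lambda_a^\rho)^s<1$, and use Lemma~\ref{lem:expansion} with Eq.~(\ref{eq:scales}).
Keep the patterns with $(p_v\lambda_v^\rho)^s\geq1/N$.
For each $S$, the sum of $(p_v\lambda_v^\rho)^s$ is at most $1$.
Thus at most $MN$ patterns are kept, and
\begin{align}
 Q=\Delta+M\sum_{v\text{ not kept}}\lambda_v^\rho\one_{[v]}
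 \qquad\text{satisfies}\qquad p(Q)\leq N^{-\gamma'}+M^2N^{1-1/s}.
\end{align}
Let $V$ be spanned by $1$, $\Delta$, $Q$, and the spaces $V_v$ of the kept patterns.
Every truncation $F$ differs from an element of $V$ by at most $Q$ pointwise.

Apply Lemma~\ref{lem:weights} with $n=\lceil M^2N\rceil+3$.
Feed the selected words to the reservoir one after another, each with its oldest letter first.
Give the last step of the word $w$ the weight $\pi_w$, and all other steps the weight zero.
Since $\pi(\Delta)=p(\Delta)$, Eq.~(\ref{eq:trunc}) bounds the root-mean-square error of $\av{g}_T$ by
\begin{align}
 c\,p(\Delta)+\sqrt{2/n}\,p(Q)\leq cMN^{-\gamma'} .
\end{align}
The input has length at most $3nm=O(N^{1+2\delta}\log N)$.
For $N=T^{1-3\delta}$ and large $T$, this is at most $T$, and we pad with steps of weight zero.
Taking $\delta$ small and using Eq.~(\ref{eq:moments}) completes the proof.
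\end{proof}

\subsection{Remarks on the proposed method}
First, the theorems apply to an echo state network $x_t=\tanh(v_1^\top x_{t-1}+v_2^\top u_t+v_3)$ with spectral norm $\|v_1\|<1$.
Here $r$ is arbitrary, so the ordinary training IPC attains every exponent below $1$.
The upper bounds use Lipschitz constants only for whole blocks.
They therefore remain valid if $a$ in Eqs.~(\ref{eq:contract}), (\ref{eq:gE}), and (\ref{eq:gW}) runs over words of a fixed length $\ell_0$: we take $\ell$ divisible by $\ell_0$ and include $\ell_0$ in the enumeration.
Thus the same conclusion holds for every $C^\infty$ system whose $\ell_0$-step maps are all strict contractions.

Secondly, smoothness helps only up to a finite order if some $\lambda_a>1$, because the admissible $\rho$ are then bounded.
For equally likely binary inputs, $\lambda=(0.9,0.9)$ gives $\gE\approx0.65$ for $r=1$ and $\gE=1$ for $r\geq4$.
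In contrast, $\lambda=(1/4,2)$ gives $\gE=4/3-\frac12\log_23\approx0.54$ for every $r$.

Thirdly, the bound on $\sqrt{C_T}$ lowers the level at which a vanishing IPC is observed.
If $C_0=0$, Theorem~\ref{th:eq} gives $\E C_T=O(T^{-2\gamma})$ for some $2\gamma>1$.
For i.i.d.\ input, this level and the associated $\chi^2$ threshold are in general of order $1/T$~\cite{dambre,saito}.

\section{Optimality of the exponents}
We first show that an accurate IPC forces accurate time averages.
We then construct reservoirs whose averages are hard to measure, and prove Theorem~\ref{th:lower}.
Fix two letters $a\neq b$.

\subsection{Recovering an average from the IPC}
Let $g$ be a sufficiently small signal that vanishes unless $u_t=u_{t-1}=b$.
Consider
\begin{align}
 \hat y_t=\one_{u_t=b},\qquad G_t=\one_{u_{t-1}\neq b}+g_t,\qquad h_t=\bigl(1,\ \hat y_t\,(k+G_t)\bigr),\qquad k=1,2,3 .
 \label{eq:task}
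\end{align}
These features and this target satisfy the conditions of ${\cal R}$ for a sufficiently large $B$.
Let $P=\av{\hat y}$, and let $\mu$ and $\tau$ be the mean and variance of $G$ conditional on $\hat y=1$.
Solving the regression gives
\begin{align}
 \frac1{1-C}=\frac1{1-P}+\frac{(\mu+k)^2}{\tau}.
 \label{eq:quadratic}
\end{align}
For $\av{\cdot}_\infty$, we have $P=p_b$ and $\tau$ is bounded below, so $C_0$ is bounded away from $1$.
For $\av{\cdot}_T$, the formula holds unless $P\in\{0,1\}$ or $\tau=0$, and in these cases $C_T=1$.

The right side is quadratic in $k$, so its three values determine $(P,\mu,\tau)$ in a locally Lipschitz way.
Apply this to $g$ and to $0$, and subtract the two values of $P\mu=\av{\hat yG}$.
We obtain
\begin{align}
 |\av{\hat y}_T-p_b|+|\av{g}_T-\av{g}_\infty|\leq c\sum|C_T-C_0|,
 \label{eq:reverse}
\end{align}
where the sum is over the six systems.
When the sum is not small, the inequality holds because the left side is bounded.

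\subsection{A simple model}
For a probability vector $\nu$ on $\A$, put
\begin{align}
 H=-\sum_e\nu_e\log\nu_e,\qquad H_p=-\sum_e\nu_e\log p_e,\qquad \Lambda=\max\Bigl(0,-\sum_e\nu_e\log\lambda_e\Bigr).
\end{align}
Assume that all $\nu_e$ are positive.
For large $L$, let $n=\lceil\sqrt L\rceil$.
We use a dictionary ${\cal D}$ of words of length $L$ with a synchronizing prefix, as in Ref.~\cite{gilbert}.
In chronological order, they have the form $a^nbzbb$, where $z$ has a fixed composition nearest to $\nu$ and does not contain $a^n$.
The last restriction removes a vanishing fraction of the words: under i.i.d.\ letters with law $\nu$, the composition has probability at least $L^{-O(1)}$, while $a^n$ occurs with probability at most $L\nu_a^n$.
Two occurrences of dictionary words cannot overlap, because $a^n$ occurs only at the start of a word and every word ends in $b$.

All dictionary words have the same probability $p_*$ and the same product $\lambda_*$ of Lipschitz bounds.
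Put $D=|{\cal D}|$ and $\sigma=\min(\lambda_*,1/4)$.
For large $L$ we have $Dp_*\leq p_a^n\leq1/2$, and
\begin{align}
 \frac{\log D}{L}\to H,\qquad -\frac{\log p_*}{L}\to H_p,\qquad -\frac{\log\sigma}{L}\to\Lambda\qquad(L\to\infty).
 \label{eq:limits}
\end{align}

Call $t$ a \emph{hit} if the latest $L$ inputs form a dictionary word.
Given vectors $\theta(w)\in\mathbb{R}^d$, $w\in{\cal D}$, of norm at most $\delta_0$, define
\begin{align}
 y_t=\kappa_ty_{t-1}+\theta_t .
\end{align}
Here $\theta_t=\theta(w)$ at a hit of the word $w$, and $\theta_t=0$ otherwise.
We set $\kappa_t=\lambda_{u_t}(\sigma/\lambda_*)^{1/L}$ if one of $t-L+1,\ldots,t$ is a hit, and $\kappa_t=0$ otherwise.
Both are functions of the word $z_t$ of the latest $2L$ inputs.

The \emph{run} at time $t$ is the sequence $(w_0,w_1,\ldots)$ of dictionary words ending at $t,t-L,\ldots$, continued as long as these times are hits.
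If $t$ is a hit and $t-L$ is not, then $y_{t-1}=0$.
Hence, at a hit,
\begin{align}
 y_t=\sum_i\sigma^i\theta(w_i)=\sum_{w\in{\cal D}}\Bigl(\sum_{i:\,w_i=w}\sigma^i\Bigr)\theta(w),
 \label{eq:register}
\end{align}
and $|y_t|\leq c_L\delta_0$ at all times.
Each of the $D^j$ runs of length $j$ has stationary probability
\begin{align}
 P_j=p_*^j(1-Dp_*)\in[p_*^j/2,\ p_*^j].
\end{align}
A run of length $j$ and any other run first differ at an index $i\leq j$.
For some $w$, their coefficients of $\theta(w)$ in Eq.~(\ref{eq:register}) therefore differ by at least
\begin{align}
 \sigma^i-\sum_{i'>i}\sigma^{i'}\geq\tfrac23\sigma^j .
 \label{eq:separation}
\end{align}

We now realize the pair $(z_t,y_t)$ as a reservoir with $d$ nodes.
Identify the letters with $0,\ldots,q-1$.
For $z=(e_0,\ldots,e_{2L-1})$, with the latest letter first, put $\chi(z)=(2q)^{-1}\sum_i\eta^ie_i$, regarded as a point on the first coordinate axis.
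If $\eta\leq1/(4q)$ and two words first differ at index $i$, the distance between their points lies between $\eta^i/(4q)$ and $\eta^i$.
Let $ez$ denote the word obtained by adding the new letter $e$ and dropping the oldest.
The map $\chi(z)\mapsto\chi(ez)$ has Lipschitz constant at most $4q\eta$, which we make smaller than every $\lambda_e$.

On balls of a small radius $\delta_1$ about these points, define
\begin{align}
 f_e(\chi(z)+y)=\chi(ez)+\kappa(ez)\,y+\theta(ez).
 \label{eq:embed}
\end{align}
For $\delta_0\leq\delta_1$ and $\delta_1$ small enough, this map is $\lambda_e$-Lipschitz on the union of the balls and takes values in $X$.
Extend it to $\mathbb{R}^d$ with the same constant by Kirszbraun's theorem, project its values onto $X$, and convolve with a smooth even probability kernel of radius $\delta_1/2$.
The result is still $\lambda_e$-Lipschitz, its $C^r$ norm is bounded independently of $\theta$, and Eq.~(\ref{eq:embed}) still holds for $|y|\leq\delta_1/2$.
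Choose $\delta_0$ with $c_L\delta_0\leq\delta_1/2$.
Then $x_t=\chi(z_t)+y_t$, both for the stationary solution and for the solution with $x_0=\chi(z_0)$.

\subsection{Proof of Theorem~\ref{th:lower}}
\emph{Choice of the dictionary.}
We use $\log\sum_e\exp(s_e)=\max_\nu(H+\sum_e\nu_es_e)$ and exchange the minimum over $\rho$ with the maximum over $\nu$.
This is allowed because the expression is affine in $\rho$ and concave in $\nu$.
For $s_1\geq0$ and $s_2>0$, we find
\begin{align}
 \min_{0\leq\rho\leq r}\log\sum_ep_e^{s_1}\lambda_e^{s_2\rho}=\max_\nu\,(H-s_1H_p-s_2r\Lambda).
\end{align}
Apply this to Eqs.~(\ref{eq:gW}) and (\ref{eq:gE}) at an exponent slightly above the supremum and below $\gamma$, where the left side is nonnegative.
If $\gamma>\gW$, we obtain $\nu$ with $(H_p+r\Lambda)/H<\gamma+1/2$.
If $\gamma>\gE$ and $\gE<1$, we obtain $\nu$ with $(H-2r\Lambda)/H_p>2-2\gamma$.
By continuity, we may take all $\nu_e$ positive.
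Put $\zeta=(\sigma/2)^r$.
By Eq.~(\ref{eq:limits}), we can fix $L$ so large that, respectively,
\begin{align}
 \frac{\log(1/(p_*\zeta))}{\log D}<\gamma+\frac12
 \qquad\text{or}\qquad
 \frac{\log(D\zeta^2)}{\log(1/p_*)}>2-2\gamma .
 \label{eq:choice}
\end{align}

\emph{Parts (a) and (b).}
Draw the $\theta(w)$ independently on the first coordinate axis, with a smooth density supported in $[-\delta_0,\delta_0]$.
Put $\xi=(2/\sigma)^j$ and, using only the first coordinate of the state,
\begin{align}
 g_t=\xi^{-r}\,\one_{t\text{ is a hit}}\,\exp\bigl(\mathrm{i}\,\xi\,(x_t-\chi(z_t))\bigr).
\end{align}
Its real and imaginary parts are signals with a bound $B$ independent of $j$, and Eq.~(\ref{eq:reverse}) applies to them for large $j$.

Let $y$ and $y'$ be the values of Eq.~(\ref{eq:register}) for a run of length $j$ and for any other run.
The characteristic function of a smooth compactly supported density decays faster than every power.
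By Eq.~(\ref{eq:separation}), $|\E_\theta e^{\mathrm{i}\xi(y-y')}|\leq\epsilon_j$, where $\epsilon_j$ decays faster than every exponential in $j$.
The error of $\av{g}_T$ is an integral over runs against a signed measure that is independent of $\theta$ and has total variation at most $2$.
We expand its squared modulus and drop the nonnegative contribution of the runs whose length is not $j$.
This gives
\begin{align}
 \E_\theta|\av{g}_T-\av{g}_\infty|^2\geq\zeta^{2j}\Bigl(\sum_{\mathbf{w}\in{\cal D}^j}(\pi(\mathbf{w})-P_j)^2-4\epsilon_j\Bigr),
 \label{eq:orthogonal}
\end{align}
where $\pi(\mathbf{w})$ is the total weight of the times with run $\mathbf{w}$.
We will take $j$ of order $\log T$, so $\epsilon_j$ is smaller than every power of $1/T$.

For (a), let $j$ be the least integer with $D^j\geq2T$.
At least $T$ runs have weight zero.
The right side of Eq.~(\ref{eq:orthogonal}) is thus at least $cT(p_*\zeta)^{2j}$.

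For (b) with $\gE<1$, let $j$ be the least integer with $p_*^j\leq1/(2T)$.
Each $\pi(\mathbf{w})$ is a multiple of $1/T$, so $|\pi(\mathbf{w})-P_j|\geq P_j\geq c/T$.
The right side is thus at least $cT^{-2}(D\zeta^2)^j$.

By Eq.~(\ref{eq:choice}), each bound exceeds $T^{-2\gamma}$ by a positive power of $T$.
The bounds hold for every realization of the design.
Average over the design, choose a value of $\theta$ and the real or the imaginary part of $g$, and apply Eq.~(\ref{eq:reverse}).
This proves both claims.

If $\gE=1$, we use the first term of Eq.~(\ref{eq:reverse}) instead.
For equal weights, it is at least ${\rm dist}(Tp_b,\mathbb{Z})/T$.
This distance is at least $\min(p_b,1-p_b)/2$ for one of any two consecutive values of $T$, which completes (b).

\emph{Part (c).}
We follow the random-sign argument of Bakhvalov~\cite{bakhvalov}.
Take $d=D$, let the $\theta(w)$ be $\delta_0$ times the coordinate vectors, and choose $j$ as in (a).
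By Eq.~(\ref{eq:separation}), the value $y(\mathbf{w})$ of a run of length $j$ is at distance at least $2\delta_0\sigma^j/3$ from the value of every other run.
Let $\varphi$ be smooth and supported in the open unit ball, with $\varphi(0)=1$.
For independent uniform signs $s_{\mathbf{w}}$, put
\begin{align}
 g_t=\zeta^j\,\one_{t\text{ is a hit}}\sum_{\mathbf{w}\in{\cal D}^j}s_{\mathbf{w}}\,
 \varphi\Bigl(\frac{x_t-\chi(z_t)-y(\mathbf{w})}{\delta_0\sigma^j/3}\Bigr).
\end{align}
The supports are disjoint, so the $C^r$ norm is bounded independently of $j$.
The signal equals $\zeta^js_{\mathbf{w}}$ on the run $\mathbf{w}$ and vanishes on runs of other lengths.

Use Eq.~(\ref{eq:task}) with $k=1$.
Each step reveals at most one sign, however the input is chosen.
Given all observations, at least $T$ signs remain independent and uniform.
Hence every estimator of $\av{g}_\infty=\zeta^jP_j\sum s_{\mathbf{w}}$ has Bayes mean squared error at least $T\zeta^{2j}P_j^2$.

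In Eq.~(\ref{eq:quadratic}), we have $\mu=1-p_b+\av{g}_\infty/p_b$, while $\tau+\mu^2$ does not depend on the signs.
Thus $C_0$ is an increasing function of $\av{g}_\infty$ with derivative bounded below.
An estimator of $C_0$ therefore gives an estimator of $\av{g}_\infty$ whose error is larger by at most a constant factor.
Eq.~(\ref{eq:choice}) completes the proof.
\hfill$\square$

\subsection{Continuous inputs}
The gain in Eq.~(\ref{eq:uniform}) vanishes as $q\to\infty$.
For continuous uniform input, as used in Ref.~\cite{saito}, finite smoothness indeed gives no gain in the exponent.

\begin{proposition}
Let the reference input be ${\rm Uniform}(-1,1)$, and fix $r\geq1$, $0<\lambda<1$, and $\gamma>1/2$.
Consider the one-node systems of Section 2 that are $\lambda$-Lipschitz in the state, with the $C^r$ bounds imposed jointly in the state and the inputs.
There is $B$ such that, for all large $T$, every design has $\sup\E(C_T-C_0)^2\geq T^{-2\gamma}$.
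\end{proposition}

\begin{proof}
Let $x_t=\lambda x_{t-1}+\sum_{k=1}^n\theta_ku_t^k$ with $x_0=0$.
The $\theta_k$ are independent, with a symmetric triangular law on a small interval.
Their characteristic function is nonnegative, so $\E_\theta|\av{e^{\mathrm{i}\xi x}}_T|^2\geq\sum_t\pi_t^2\geq1/T$.

The stationary average is a product over delays.
To its first $n^2$ factors we apply the van der Corput bound $|\int_{-1}^1\exp(\mathrm{i}\sum_{k=1}^n\beta_ku^k)\,du|\leq c_n|\beta|^{-1/n}$~\cite{stein}.
This gives $|\av{e^{\mathrm{i}\xi x}}_\infty|\leq c\min(1,|\xi\theta|^{-n})$, and hence $\E_\theta|\av{e^{\mathrm{i}\xi x}}_\infty|^2\leq c\xi^{-n}$.
Choose $\xi$ of order $T^{1/n}$ so that this is at most $1/(4T)$.
Then, for some $\theta$, the average of the real or the imaginary part $g$ of $\xi^{-r}e^{\mathrm{i}\xi x}$ has mean squared error at least $cT^{-1-2r/n}$.

Take the target $1$ and the single feature $k+G$, where $G=u_t+g$ and $k=2,3,4$.
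Then $1/(1-C)=1+(\mu+k)^2/\tau$, with $\mu$ and $\tau$ the mean and variance of $G$.
The argument for Eq.~(\ref{eq:reverse}) transfers the lower bound to the IPC.
It remains to take $n$ large.
\end{proof}

\section{Summary}
We studied how accurately a finite experiment can determine the IPC defined by infinitely long i.i.d.\ input.
For finite alphabets and finite-dimensional $C^r$ reservoirs that contract on average, the best exponents valid for all derivative bounds are $\gE$ for the ordinary training IPC and $\gW$ for the weighted one.
One random input sequence approaches $\gE$ for all these reservoirs at once.
When the number of nodes is unrestricted, neither feedback nor any other estimator improves on $\gW$.

The results are asymptotic and concern reservoirs without internal noise.
The constants in Lemma~\ref{lem:expansion} grow rapidly with the number of nodes, and we have not given an efficient generator for the inputs.
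Finding inputs that realize the gain at practical data lengths remains open.

\appendix
\section{Balanced sampling}
\subsection{Proof of Lemma~\ref{lem:windows}}
We use the following consequence of the subgaussian bound for the Gram--Schmidt walk~\cite{bdgl}.
For any finite family of vectors $v_P$ of Euclidean norm at most $1$, there are random signs $\varepsilon_P$ such that
\begin{align}
 \E\Bigl(\sum_P\varepsilon_P\,\beta^\top v_P\Bigr)^2\leq c|\beta|^2\qquad\text{for all }\beta .
 \label{eq:gs}
\end{align}
In this subsection, $c$ is absolute.
After a common random change of sign, we may assume $\E\varepsilon_P=0$.
The repeated halving below follows Refs.~\cite{dwivedi,jiang}, and the added unit vectors follow Ref.~\cite{harshaw}.

First, let $\mu_1,\ldots,\mu_n$ be laws on finite sets, and let $\psi_i$ map the $i$-th set into the unit ball.
We construct random $z_i$ with marginal laws $\mu_i$ such that, for all $G_i=\beta^\top\psi_i+\phi_i$,
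\begin{align}
 \V\Bigl[\sum_iG_i(z_i)\Bigr]\leq c\Bigl(|\beta|^2+\sum_i\mu_i(\phi_i^2)\Bigr).
 \label{eq:selection}
\end{align}
For each $i$, draw $2^k\geq n$ independent candidates from $\mu_i$.
Let $Z$ be the sum over $i$ of the averages of $G_i$ over the current candidates.
Its initial variance is at most $2^{1-k}(n|\beta|^2+\sum_i\mu_i(\phi_i^2))$.

When $2^l$ candidates remain for each $i$, divide them into pairs.
To a pair $P=(z,z')$, assign the vector
\begin{align}
 v_P=\frac1{\sqrt2}\Bigl(\frac{\psi_i(z)-\psi_i(z')}{2},\ \mathbf{e}_P\Bigr),
\end{align}
where the $\mathbf{e}_P$ are orthonormal.
Apply Eq.~(\ref{eq:gs}) to all pairs together, and keep $z$ or $z'$ according to the sign.
Each candidate survives with conditional probability $1/2$, so the expected empirical law for index $i$ remains $\mu_i$.

The change of $Z$ is $2^{-l}\sum_P\varepsilon_P(G_i(z)-G_i(z'))$, and its conditional mean is zero.
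Each difference $G_i(z)-G_i(z')$ is the inner product of $v_P$ with the single vector $\sqrt2\,(2\beta,(\phi_i(z)-\phi_i(z'))_P)$.
By Eq.~(\ref{eq:gs}), the second moment of the change is at most $c\,(4^{-l}|\beta|^2+2^{-l}\sum_i\mu_i(\phi_i^2))$.
Summing over $l=k,\ldots,1$ proves Eq.~(\ref{eq:selection}).

Now divide the time axis into blocks of length $m$, padding the word if necessary.
Assign each window to two adjacent blocks that together contain it.
One is even and the other odd, and each block receives at most $2m$ windows.
Put $G_t=\beta^\top\psi_t+\phi_t$, and let $\bar G_t$ be its average over i.i.d.\ letters in its odd block.
Choose the even blocks by Eq.~(\ref{eq:selection}), applied to the sums of the $\bar G_t$ assigned to each of them.
Given the even blocks, choose the odd blocks in the same way, using the sums of the $G_t$.
In both steps the marginal laws are the i.i.d.\ law, and we divide the summed vectors by $2m$ and replace $\beta$ by $2m\beta$.

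Any two adjacent blocks then have the joint i.i.d.\ law, and so does every window.
The conditional mean of $\sum_tG_t$ given the even blocks is $\sum_t\bar G_t$.
By Eq.~(\ref{eq:selection}) and the Cauchy--Schwarz inequality, both its variance and the mean conditional variance are at most $c\,(m^2|\beta|^2+m\sum_tp(\phi_t^2))$.
Their sum is the variance in the lemma.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:weights}}
We use the cube method~\cite{deville} with isotropic steps, in the spirit of Ref.~\cite{bansal}.
Start from $\pi=p$, and use the coordinates $y_w=\pi_wQ(w)/p(Q)$, whose sum is $1$.
Call $w$ active if $0<y_w<1/n$.

Suppose that the number $k$ of active words exceeds $2n$.
The changes of the active coordinates that preserve $\pi(F)$ for all $F\in V$ form a subspace of dimension at least $k-n\geq k/2$.
Take an orthonormal basis $(\mathbf{e}_i)$ of this subspace.
Let $\delta_i^\pm>0$ be the largest steps along $\pm\mathbf{e}_i$ that keep the active coordinates in $[0,1/n]$.
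Choose $i$ with probability $\tau/(\delta_i^+\delta_i^-)$, where $\tau$ is the normalizing constant.
Then move by $\delta_i^+\mathbf{e}_i$ or $-\delta_i^-\mathbf{e}_i$, with probabilities that make the mean step zero.

The covariance of the step is $\tau$ times the projection onto the subspace.
Since $\pi(\phi)/p(Q)=\sum_wy_w\phi(w)/Q(w)$ and $|\phi|\leq Q$, the change of this quantity has conditional variance at most $\tau k$.
The conditional mean increase of $|y|^2$ is at least $\tau k/2$.

Every step makes a coordinate inactive, so the process stops after a bounded number of steps.
The coordinates that moved end in $[0,1/n]$ and have sum at most $1$, so the total increase of $|y|^2$ is at most $1/n$.
The total variance of $\pi(\phi)/p(Q)$ is therefore at most $2/n$.
At the end, at most $2n$ coordinates are active, and at most $n$ are at least $1/n$.
Thus $\pi$ has at most $3n$ atoms, and it is a probability vector because $1\in V$.
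\hfill$\square$

\end{document}
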